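\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Convergence Proof for Compressed Gradient Tracking in Distributed Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main result of Xu, Yi, Wen, Shi, Johansson, and Yang on gradient tracking under compressors with bounded relative error. The result asserts an $\mathcal{O}(1/T)$ rate for smooth nonconvex costs, and a linear rate under the Polyak--{\L}ojasiewicz (P--{\L}) condition with parameters that do not involve the P--{\L} constant. Earlier proofs derive and balance four coupled error recursions. We instead prove one dissipation inequality for compressed averaging with an arbitrary input, and apply it twice. The argument recovers the original constants on the entire original parameter range, including a part that the original estimates do not cover. It also shows that the consensus step size can be chosen independently of the spectral gap of the network.
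\end{abstract}

\section{Introduction}
Gradient tracking allows a network of agents to minimize the average of their private cost functions with a constant step size \cite{Nedic,Qu}. When bandwidth is scarce, the agents can transmit compressed differences between their variables and reference copies of them, as in the Choco-Gossip averaging scheme \cite{Choco}. The two techniques were combined in \cite{Liao}, where the resulting C-GT algorithm was analyzed for strongly convex costs through a $5\times5$ system of linear inequalities.

For nonconvex costs, \cite{BEER} established sublinear and linear rates for the closely related BEER algorithm, assuming contractive compressors and a symmetric weight matrix. Xu \emph{et al.} \cite{Xu} treated C-GT itself, allowing directed graphs and compressors that are neither unbiased nor contractive. Other work considers push--pull updates \cite{RCPP}, momentum \cite{MoTEF}, primal--dual updates with wider compressor classes \cite{Wang}, and exact diffusion \cite{CED}.

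The proofs closest to our subject are those of \cite{BEER,Xu}. Both bound two consensus errors and two compression errors separately, and then choose weights and step sizes so that all couplings are absorbed. In \cite{Xu} this takes twelve auxiliary coefficients and six groups of coefficient estimates.

Our contributions are the following.
\begin{itemize}
\item We observe that the algorithm consists of two copies of one averaging system, and prove a dissipation inequality for that system (Lemma~\ref{lem-2}). Adding its two instances to the usual descent inequality gives a Lyapunov inequality (Proposition~\ref{prop-1}).
\item We deduce the main theorem of \cite{Xu} and its P--{\L} counterpart (Theorems~\ref{thm-1} and~\ref{thm-2}, numbered as in \cite{Xu}), with unchanged assumptions, parameter ranges, and constants. No lemma of \cite{Xu} is used, and two gaps in the original proof are avoided (Remark~\ref{rem-gap}).
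\item The same proof permits larger step sizes. For contractive compressors, it lowers the power of the inverse spectral gap in the rate of \cite{BEER} from $3$ to $3/2$ (Remark~\ref{rem-rate}).
\end{itemize}

Several ingredients are known. Measuring compressed averaging by the sum of a consensus error and a compression error goes back to \cite{Choco}, and \cite{ChocoDL} uses such averaging as a black box. Our estimate of the compression error follows \cite{Liao,EF21}, and our descent inequality is the one used in \cite{PAGE,EF21}. Adding storage functions is the classical method of \cite{Willems}; for uncompressed distributed optimization, see \cite{Han,Karakai} and the small-gain analysis in \cite{Nedic}. Lemma~\ref{lem-1} rests on the cocoercivity of the identity minus a nonexpansive map \cite{BC}. Finally, other algorithms are known to avoid a gap-dependent consensus step size when the compressor is unbiased \cite{LEAD} or linear \cite{Power}.

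What distinguishes our proof from \cite{BEER,Xu} is the treatment of the increment of the iterates. There, the increment is bounded by the error terms, which couples the recursions to one another. Here, averaging is shown to produce a \emph{negative} multiple of the squared increment. This one term absorbs both the growth of the compression error and the change of the local gradients.

Section~\ref{sec-2} states the problem, Section~\ref{sec-3} gives the algorithm and the results, and Section~\ref{sec-4} concludes. The proofs are in the Appendix. All references to statements and proofs in \cite{Xu} are to its arXiv version.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbf{1}_n$ for the all-ones vector, $\otimes$ for the Kronecker product, and $\mathrm{col}(\cdot)$ for stacking. The symbol $\E$ denotes expectation over all compression randomness. For random vectors, we use the mean-square inner product and norm
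\[
\ip{\bm Z}{\bm Z'}=\E[\bm Z^{T}\bm Z'],\qquad |\bm Z|^2=\E\|\bm Z\|^2 .
\]
An upper bound with denominator zero is read as $+\infty$.

\section{Problem Formulation}\label{sec-2}
Agent $i\in\{1,\dots,n\}$ of a directed graph knows a differentiable function $F_i:\mathbb{R}^d\to\mathbb{R}$. The agents seek to minimize $F=\frac1n\sum_{i=1}^nF_i$, whose minimum value $F^\star$ is finite. The assumptions are those of \cite{Xu}.

\begin{assumption}\label{as-1}
The graph is strongly connected. Its weight matrix $W$ is nonnegative and doubly stochastic, has a positive diagonal, and its positive off-diagonal entries correspond to the edges.
\end{assumption}

\begin{assumption}\label{as-2}
Every gradient $\nabla F_i$ is Lipschitz continuous with constant $L_f>0$.
\end{assumption}

\begin{assumption}\label{as-3}
There is $\nu>0$ such that $\|\nabla F(X)\|^2\ge2\nu(F(X)-F^\star)$ for all $X\in\mathbb{R}^d$.
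\end{assumption}

Assumption~\ref{as-3} is the P--{\L} condition and is needed only in Theorem~\ref{thm-2}. Under Assumption~\ref{as-1}, $W^TW$ is irreducible and doubly stochastic, so the Perron--Frobenius theorem gives $\sigma:=\|W-\frac1n\mathbf{1}_n\mathbf{1}_n^T\|<1$. We call $s=1-\sigma\in(0,1]$ the spectral gap, and set
\[
\bm W=W\otimes\mathbf{I}_d,\quad \bm H=\tfrac1n\mathbf{1}_n\mathbf{1}_n^T\otimes\mathbf{I}_d,\quad \bm P=\mathbf{I}_{nd}-\bm H,\quad \bm M=\mathbf{I}_{nd}-\bm W .
\]
Thus $\bm H$ and $\bm P$ are complementary orthogonal projections, $\bm H\bm M=\bm M\bm H=\bm 0$, and $\|\bm W\|=1$.

\section{Compressed Gradient Tracking: Bounded Relative Compression Error}\label{sec-3}
This section recalls the compressors and the algorithm (Section~\ref{sec-3a}), and then states the convergence results (Section~\ref{sec-3b}).

\begin{assumption}\label{as-4}
There are $r>0$ and $\psi\in(0,1]$ such that the possibly random map $\mathcal{C}:\mathbb{R}^d\to\mathbb{R}^d$ satisfies
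\begin{equation}\label{comp-1}
\E\|\mathcal{C}(X)/r-X\|^2\le(1-\psi)\|X\|^2,\quad\forall X\in\mathbb{R}^d.
\end{equation}
\end{assumption}
Since $\mathcal{C}(X)-X=r(\mathcal{C}(X)/r-X)+(r-1)X$, it follows that
\begin{equation}\label{comp-2}
\E\|\mathcal{C}(X)-X\|^2\le C\|X\|^2,\qquad C=2r^2(1-\psi)+2(1-r)^2 .
\end{equation}
On stacked vectors, $\mathcal{C}$ acts agent by agent. As usual, the internal randomness of each call is independent of its argument. Hence \eqref{comp-1} and \eqref{comp-2} also hold in mean square for random stacked arguments.

\subsection{Algorithm and Lyapunov Function}\label{sec-3a}
Let $\bm X=\mathrm{col}(X_1,\dots,X_n)$, and likewise for the other local variables. Let $\bar X=\frac1n\sum_iX_i$, $\bar{\bm X}=\bm H\bm X$, $\bar{\bm Y}=\bm H\bm Y$, and
\[
\bm g(k)=\mathrm{col}\big(\nabla F_1(X_1(k)),\dots,\nabla F_n(X_n(k))\big),\qquad \bm G(k)=\mathbf{1}_n\otimes\nabla F(\bar X(k)).
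\]

\begin{algorithm}[!h]
\caption{C-GT \cite{Liao}, \cite[Algorithm~1]{Xu}, in stacked form}\label{alg-1}
\textbf{Initialization:} a fixed $\bm X(0)\in\mathbb{R}^{nd}$, $\bm Y(0)=\bm g(0)$, and $\bm A(0)=\bm B(0)=\bm C(0)=\bm D(0)=\bm 0$.

\textbf{Communication:} $\bm Q^X(k)=\mathcal{C}(\bm X(k)-\bm A(k))$ and $\bm Q^Y(k)=\mathcal{C}(\bm Y(k)-\bm C(k))$.

\textbf{Update Rule:}
\begin{align*}
\bm A(k+1)&=\bm A(k)+\varphi_X\bm Q^X(k),\qquad \bm B(k+1)=\bm B(k)+\varphi_X\bm M\bm Q^X(k),\\
\bm C(k+1)&=\bm C(k)+\varphi_Y\bm Q^Y(k),\qquad \bm D(k+1)=\bm D(k)+\varphi_Y\bm M\bm Q^Y(k),\\
\bm X(k+1)&=\bm X(k)-\gamma(\bm B(k)+\bm M\bm Q^X(k))-\eta\bm Y(k),\\
\bm Y(k+1)&=\bm Y(k)-\gamma(\bm D(k)+\bm M\bm Q^Y(k))+\bm g(k+1)-\bm g(k).
\end{align*}
\end{algorithm}

The parameters $\gamma,\eta,\varphi_X,\varphi_Y$ of Algorithm~\ref{alg-1} are positive. By induction, $\bm B=\bm M\bm A$ and $\bm D=\bm M\bm C$. Therefore each iteration consists of two instances of the averaging step
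\begin{equation}\label{block}
\bm Q=\mathcal{C}(\bm Z-\bm R),\qquad \bm R^+=\bm R+\varphi\bm Q,\qquad \bm Z^+=\bm Z-\gamma\bm M(\bm R+\bm Q)+\bm u .
\end{equation}
Here and below, we omit the index $k$ and mark time $k+1$ by a superscript $+$. The two instances are
\begin{equation}\label{instances}
(\bm Z,\bm R,\varphi,\bm u)=(\bm X,\bm A,\varphi_X,-\eta\bm Y)\quad\text{and}\quad(\bm Y,\bm C,\varphi_Y,\bm g^+-\bm g).
\end{equation}

Put $c_1=\varphi_X\psi r/2$, $c_2=\varphi_Y\psi r/2$, and
\[
\rho=s\gamma,\qquad w_1=\frac{10\gamma C}{c_1},\qquad w_2=\frac{10\gamma C}{c_2},\qquad \beta=\frac{4\eta^2}{\rho^2}.
\]
We attach a storage function of the same form to each instance:
\[
S_X=|\bm P\bm X|^2+w_1|\bm X-\bm A|^2,\qquad S_Y=|\bm P\bm Y|^2+w_2|\bm Y-\bm C|^2 .
\]
Our Lyapunov function is
\begin{equation}\label{Phi}
\Phi=S_X+\beta S_Y+\kappa f,\qquad f=n\,\E[F(\bar X)-F^\star],
\end{equation}
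where $\kappa>0$. Theorems~\ref{thm-1} and~\ref{thm-2} use $\kappa=1$.

\subsection{Convergence Results}\label{sec-3b}
All the results follow from one inequality.

\begin{proposition}\label{prop-1}
Under Assumptions~\ref{as-1}, \ref{as-2}, and~\ref{as-4}, let $\varphi_X,\varphi_Y\in(0,1/r]$ and
\begin{equation}\label{cond}
\gamma\le\frac1{50}\min\Big\{1,\frac{c_1}{\sqrt C},\frac{c_2}{\sqrt C}\Big\},\qquad
\eta\le\frac{s^{3/2}\gamma}{40L_f},\qquad
\frac{\eta}{2\gamma}\le\kappa\le\frac{\rho}{2\eta L_f^2}.
\end{equation}
Then, with $\theta=\min\{\rho/4,c_1,c_2\}$, every iteration of Algorithm~\ref{alg-1} satisfies
\begin{equation}\label{descent}
\Phi^+\le\Phi-\theta(S_X+\beta S_Y)-\frac{\kappa\eta}{2}|\bm G|^2 .
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

The bounds of \cite{Xu} are expressed through $\phi=s^2/(320L_f^2)$ and the initial value of the Lyapunov function used there, which is
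\[
U(0)=\|\bm P\bm X(0)\|^2+\phi\|\bm P\bm Y(0)\|^2+\|\bm X(0)\|^2+\|\bm Y(0)\|^2+n(F(\bar X(0))-F^\star).
\]

\begin{theorem}\label{thm-1}
Under Assumptions~\ref{as-1}, \ref{as-2}, and~\ref{as-4}, run Algorithm~\ref{alg-1} with $\varphi_X,\varphi_Y\in(0,1/r)$ and
\begin{align}
0<\eta<\min\Big\{&\frac{s^2\gamma}{40L_f},\ \frac{0.4s\gamma}{L_f^2},\ \frac{s^2}{80L_f}\sqrt{\frac{\gamma}{1+c_1^{-1}}},\notag\\
&\frac{9}{40(4(1+c_1^{-1})+5(1+c_2^{-1}))},\ \frac1{2L_f},\ \gamma\Big\},\label{eta}\\
0<\gamma<\min\Big\{&\frac{s}{160(1+c_1^{-1})},\ \frac{s}{40000(1+c_2^{-1})L_f^2},\ \frac{c_1s}{40C},\ \frac{c_1}{8\sqrt C},\notag\\
&\frac{c_1}{10L_f\sqrt{C(1+c_2^{-1})}},\ \frac{c_2L_f^2}{C},\ \frac{c_2}{10\sqrt C}\Big\}.\label{gamma}
\end{align}
Then, for every $k\ge0$,
\begin{equation}\label{res-1}
\sum_{t=0}^k\E\big[\|\bm X(t)-\bar{\bm X}(t)\|^2+n\|\nabla F(\bar X(t))\|^2\big]\le\frac{U(0)}{\theta_1}
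\end{equation}
and
\begin{equation}\label{res-2}
\E[n(F(\bar X(k))-F^\star)]\le U(0)-\tfrac34\big(\|\bm X(0)\|^2+\|\bm Y(0)\|^2\big),
\end{equation}
where $\theta_1=\min\{\theta_2,\theta_3\}>0$ and
\begin{align*}
\theta_2&=\frac\eta4-\Big(\frac{8\phi L_f^2}{s\gamma}+4(1+c_1^{-1})+5(1+c_2^{-1})\Big)\eta^2,\\
\theta_3&=\min\{0.07s\gamma,\ 0.44c_1(2c_1+1),\ 0.77c_2(2c_2+1)\}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

\begin{remark}
This is \cite[Theorem~1]{Xu}, with two small corrections. First, the gradient in the sum is printed there with the index $k$, although the proof there concerns the summation index $t$, as in \eqref{res-1}. Second, the bound in place of \eqref{res-2} is $\E[n(F(\bar X(k))-F^\star)]<U(0)$. This follows from \eqref{res-2} unless $\bm X(0)=\bm Y(0)=\bm 0$. In that case all iterates remain zero and equality holds.
\end{remark}

With the same parameters, the P--{\L} condition gives a linear rate.

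\begin{theorem}\label{thm-2}
If Assumption~\ref{as-3} is added to the hypotheses of Theorem~\ref{thm-1}, then, for every $k\ge0$,
\begin{equation}\label{res-3}
\E\big[\|\bm X(k)-\bar{\bm X}(k)\|^2+n(F(\bar X(k))-F^\star)\big]\le(1-\theta_4)^kU(0),
\end{equation}
where $\theta_4=\min\{\theta_3,2\nu\theta_2\}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

\begin{remark}\label{rem-gap}
Two steps of \cite[Appendix~B]{Xu} do not hold throughout \eqref{eta}--\eqref{gamma}. First, the coefficient $\xi_7\ge40(1+c_2^{-1})\gamma^2$ defined there is claimed to be smaller than $0.321\phi s\gamma$. Take $C=0$, $L_f=1$, and $c_1=c_2$. As $\gamma$ approaches its upper bound, the ratio $40(1+c_2^{-1})\gamma^2/(\phi s\gamma)$ tends to $0.32/s^2$, which exceeds $1$ when $s\le1/2$. Second, the term $5(1+c_2^{-1})\eta^2$ of $\theta_2$ is derived there with an additional factor $L_f^2$ that is later dropped. Our proof shows that the stated constants are nevertheless valid.
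\end{remark}

\begin{remark}\label{rem-rate}
The condition on $\gamma$ in \eqref{cond} involves neither $s$ nor $L_f$, and the condition on $\eta$ always makes $\kappa=1/L_f$ admissible. Consider $r=\varphi_X=\varphi_Y=1$, for which Algorithm~\ref{alg-1} is BEER with exact gradients, up to initialization. Then $c_1=c_2=\psi/2$ and $C\le2$, so we may take $\gamma=\psi/150$, $\eta=s^{3/2}\gamma/(40L_f)$, and $\kappa=1/L_f$. These choices give $w_1=w_2<1$ and $\beta\le1/(400L_f^2)$. Summing \eqref{descent} yields
\[
\frac1T\sum_{t=0}^{T-1}|\bm G(t)|^2\le\frac{12000L_f}{\psi s^{3/2}T}\Big(f(0)+2L_f\|\bm X(0)\|^2+\frac{\|\bm Y(0)\|^2}{L_f}\Big).
\]
The corresponding rate in \cite{BEER} is of order $L_f/(\psi s^3T)$. We do not claim that the exponent $3/2$ is optimal.
\end{remark}

\section{Conclusions}\label{sec-4}
We derived the sublinear and linear rates of compressed gradient tracking from a single dissipation inequality for compressed averaging. The proof gives the bounds of \cite[Theorems~1 and~2]{Xu} on their whole parameter range, and it also allows larger step sizes. We have not treated the error feedback and absolute error algorithms of \cite{Xu}. Extending Lemma~\ref{lem-2} to them is a natural next step.

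\begin{thebibliography}{99}
\bibitem{Nedic} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, pp.~2597--2633, 2017.
\bibitem{Qu} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, pp.~1245--1260, 2018.
\bibitem{Choco} A. Koloskova, S. U. Stich, and M. Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' in \emph{Proc. ICML}, 2019.
\bibitem{Liao} Y. Liao, Z. Li, K. Huang, and S. Pu, ``A compressed gradient tracking method for decentralized optimization with linear convergence,'' \emph{IEEE Trans. Autom. Control}, vol.~67, pp.~5622--5629, 2022.
\bibitem{BEER} H. Zhao, B. Li, Z. Li, P. Richt\'arik, and Y. Chi, ``BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression,'' in \emph{Proc. NeurIPS}, 2022.
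\bibitem{Xu} L. Xu, X. Yi, G. Wen, Y. Shi, K. H. Johansson, and T. Yang, ``Compressed gradient tracking algorithms for distributed nonconvex optimization,'' arXiv:2310.18871. Journal version: \emph{Automatica}, vol.~177, 112286, 2025.
\bibitem{RCPP} Y. Liao, Z. Li, S. Pu, and T.-H. Chang, ``A robust compressed push-pull method for decentralized nonconvex optimization,'' arXiv:2408.01727, 2024.
\bibitem{MoTEF} R. Islamov, Y. Gao, and S. U. Stich, ``Towards faster decentralized stochastic optimization with communication compression,'' arXiv:2405.20114, 2024.
\bibitem{Wang} H. Wang, M. Liwang, Y. Hong, K. H. Johansson, and X. Yi, ``Unified communication compression beyond global error bounds for distributed nonconvex optimization,'' arXiv:2604.10615, 2026.
\bibitem{CED} S. A. Alghunaim and K. Yuan, ``CED-EF: Compressed exact diffusion with error feedback for multi-agent learning,'' arXiv:2608.23013, 2026.
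\bibitem{ChocoDL} A. Koloskova, T. Lin, S. U. Stich, and M. Jaggi, ``Decentralized deep learning with arbitrary communication compression,'' in \emph{Proc. ICLR}, 2020.
\bibitem{EF21} P. Richt\'arik, I. Sokolov, and I. Fatkhullin, ``EF21: A new, simpler, theoretically better, and practically faster error feedback,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{PAGE} Z. Li, H. Bao, X. Zhang, and P. Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' in \emph{Proc. ICML}, 2021.
\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, pp.~321--351, 1972.
\bibitem{Han} S. Han, ``Computational convergence analysis of distributed gradient tracking for smooth convex optimization using dissipativity theory,'' arXiv:1810.00257, 2018.
\bibitem{Karakai} A. Karakai, J. Eising, A. Martinelli, and F. D\"orfler, ``Convergence analysis of distributed optimization: A dissipativity framework,'' arXiv:2510.27645, 2025.
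\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{LEAD} X. Liu, Y. Li, R. Wang, J. Tang, and M. Yan, ``Linear convergent decentralized optimization with compression,'' arXiv:2007.00232, 2020.
\bibitem{Power} T. Vogels, S. P. Karimireddy, and M. Jaggi, ``PowerGossip: Practical low-rank communication compression in decentralized deep learning,'' arXiv:2008.01425, 2020.
\bibitem{Nesterov} Y. Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed. Springer, 2018.
\end{thebibliography}

\appendix
\noindent\emph{A. Useful Lemmas}

The first lemma says that an inexact averaging direction $\bm v$ controls both the disagreement and its own length. The price of the error does not depend on the spectral gap.

\begin{lemma}\label{lem-1}
Let Assumption~\ref{as-1} hold, let $\bm Z,\bm\epsilon$ be square-integrable random vectors, and put $\bm v=\bm M(\bm Z-\bm\epsilon)$. Then
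\[
2\ip{\bm Z}{\bm v}\ge s|\bm P\bm Z|^2+\tfrac18|\bm v|^2-5|\bm\epsilon|^2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $q=\ip{\bm Z}{\bm M\bm Z}$. Since $\bm M=\bm P-\bm P(\bm W-\bm H)\bm P$, we have $q\ge s|\bm P\bm Z|^2$. Expanding $|\bm Z-\bm M\bm Z|^2=|\bm W\bm Z|^2\le|\bm Z|^2$ gives $|\bm M\bm Z|^2\le2q$. The same argument with $\bm W^T$ gives $|\bm M^T\bm Z|^2\le2q$. Hence, using $\|\bm M\|\le2$,
\begin{align*}
2\ip{\bm Z}{\bm M\bm\epsilon}&\le\tfrac14|\bm M^T\bm Z|^2+4|\bm\epsilon|^2\le\tfrac q2+4|\bm\epsilon|^2,\\
\tfrac18|\bm v|^2&\le\tfrac14|\bm M\bm Z|^2+\tfrac14|\bm M\bm\epsilon|^2\le\tfrac q2+|\bm\epsilon|^2 .
\end{align*}
As $2\ip{\bm Z}{\bm v}=2q-2\ip{\bm Z}{\bm M\bm\epsilon}$, we obtain $2\ip{\bm Z}{\bm v}-\frac18|\bm v|^2\ge q-5|\bm\epsilon|^2$.
\end{IEEEproof}

The second lemma is the dissipation inequality. The input $\bm u$ may be correlated with everything else.

\begin{lemma}\label{lem-2}
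Let Assumptions~\ref{as-1} and~\ref{as-4} hold, and consider the step \eqref{block} with square-integrable $\bm Z,\bm R,\bm u$. Let $\varphi\in(0,1/r]$, $c=\varphi\psi r/2$, $0<\gamma\le\frac1{50}\min\{1,c/\sqrt C\}$, and $w=10\gamma C/c$. Write $\bm z=\bm P\bm Z$, $\bm e=\bm Z-\bm R$, and $\bm\Delta=\bm Z^+-\bm Z$. Then
\begin{equation}\label{diss}
|\bm z^+|^2+w|\bm e^+|^2\le(1-\rho)|\bm z|^2+(1-c)w|\bm e|^2+2\ip{\bm z}{\bm u}+\frac{|\bm u|^2}{8\gamma}-\frac{|\bm\Delta|^2}{32\gamma}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\bm\epsilon=\bm e-\bm Q$ and $\bm v=\bm M(\bm Z-\bm\epsilon)$, so that $\bm\Delta=\bm u-\gamma\bm v$. We have $|\bm\epsilon|^2\le C|\bm e|^2$ by \eqref{comp-2}, and $\ip{\bm z}{\bm v}=\ip{\bm Z}{\bm v}$ because $\bm H\bm v=\bm 0$. Since $\bm z^+=\bm P(\bm z+\bm\Delta)$ and $5\gamma C=cw/2$, Lemma~\ref{lem-1} gives
\begin{equation}\label{z}
|\bm z^+|^2\le|\bm z+\bm\Delta|^2\le(1-\rho)|\bm z|^2+2\ip{\bm z}{\bm u}-\frac\gamma8|\bm v|^2+\frac{cw}2|\bm e|^2+|\bm\Delta|^2 .
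\end{equation}
By convexity and \eqref{comp-1},
\[
|\bm e-\varphi\bm Q|^2\le(1-\varphi r)|\bm e|^2+\varphi r|\bm e-\bm Q/r|^2\le(1-2c)|\bm e|^2 .
\]
Since $\bm e^+=(\bm e-\varphi\bm Q)+\bm\Delta$ and $c\le1/2$, Young's inequality gives
\begin{equation}\label{e}
|\bm e^+|^2\le\Big(1+\frac c2\Big)(1-2c)|\bm e|^2+\Big(1+\frac2c\Big)|\bm\Delta|^2\le\Big(1-\frac{3c}2\Big)|\bm e|^2+\frac5{2c}|\bm\Delta|^2 .
\end{equation}
Add $w$ times \eqref{e} to \eqref{z}. The coefficient of $|\bm\Delta|^2$ in the sum is
\[
1+\frac{25\gamma C}{c^2}\le\frac1{50\gamma}+\frac1{100\gamma}\le\frac1{32\gamma}.
\]
Finally, $|\bm\Delta|^2\le2|\bm u|^2+2\gamma^2|\bm v|^2$ gives $-\frac\gamma8|\bm v|^2\le\frac{|\bm u|^2}{8\gamma}-\frac{|\bm\Delta|^2}{16\gamma}$, and \eqref{diss} follows.
\end{IEEEproof}

\medskip
\noindent\emph{B. Proof of Proposition~\ref{prop-1}}

By induction, \eqref{comp-2} and Assumption~\ref{as-2} show that all iterates are square-integrable, so all expectations below are finite. Write $\bm x=\bm P\bm X$, $\bm y=\bm P\bm Y$, and $\bm\Delta=\bm X^+-\bm X$.

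(i) Apply Lemma~\ref{lem-2} to the first instance in \eqref{instances}, where $\bm u=-\eta\bm Y$. From $\eta^2=\beta\rho^2/4$, $\rho\le\gamma$, and $\eta\le2\gamma\kappa$, we get
\begin{align*}
2\ip{\bm x}{\bm u}&=-2\eta\ip{\bm x}{\bm y}\le\frac\rho2|\bm x|^2+\frac{\rho\beta}2|\bm y|^2,\\
\frac{|\bm u|^2}{8\gamma}&=\frac{\eta^2}{8\gamma}\big(|\bm y|^2+|\bar{\bm Y}|^2\big)\le\frac{\rho\beta}{32}|\bm y|^2+\frac{\kappa\eta}4|\bar{\bm Y}|^2 .
\end{align*}
Therefore
\begin{equation}\label{SX}
S_X^+\le S_X-\frac\rho2|\bm x|^2-c_1w_1|\bm X-\bm A|^2+\frac{17\rho\beta}{32}|\bm y|^2+\frac{\kappa\eta}4|\bar{\bm Y}|^2-\frac{|\bm\Delta|^2}{32\gamma}.
\end{equation}

(ii) Apply Lemma~\ref{lem-2} to the second instance, where $\bm u=\bm g^+-\bm g$, and discard the last term of \eqref{diss}. Assumption~\ref{as-2} and \eqref{cond} give $\beta|\bm u|^2\le\beta L_f^2|\bm\Delta|^2\le\frac{s}{400}|\bm\Delta|^2$. Hence
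\[
\beta\Big(2\ip{\bm y}{\bm u}+\frac{|\bm u|^2}{8\gamma}\Big)\le\frac{\rho\beta}8|\bm y|^2+\frac{9\beta}{\rho}|\bm u|^2\le\frac{\rho\beta}8|\bm y|^2+\frac{|\bm\Delta|^2}{32\gamma},
\]
and so
\begin{equation}\label{SY}
\beta S_Y^+\le\beta S_Y-\frac{7\rho\beta}8|\bm y|^2-c_2\beta w_2|\bm Y-\bm C|^2+\frac{|\bm\Delta|^2}{32\gamma}.
\end{equation}

(iii) Since $\bm H\bm M=\bm 0$ and $\bm Y(0)=\bm g(0)$, we have $\bar{\bm X}^+=\bar{\bm X}-\eta\bar{\bm Y}$ and $\bar{\bm Y}=\bm H\bm g$. The latter and Assumption~\ref{as-2} give $|\bar{\bm Y}-\bm G|\le L_f|\bm x|$. The function $F$ has an $L_f$-Lipschitz gradient, so $F(b)\le F(a)+\nabla F(a)^T(b-a)+\frac{L_f}2\|b-a\|^2$ for all $a,b$ \cite[Lemma~1.2.3]{Nesterov}. Thus
\[
f^+-f\le-\eta\ip{\bm G}{\bar{\bm Y}}+\frac{L_f\eta^2}2|\bar{\bm Y}|^2=-\frac\eta2|\bm G|^2-\frac\eta2(1-\eta L_f)|\bar{\bm Y}|^2+\frac\eta2|\bar{\bm Y}-\bm G|^2 .
\]
By \eqref{cond}, $\eta L_f\le1/2$ and $\kappa\eta L_f^2\le\rho/2$. Consequently,
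\begin{equation}\label{f}
\kappa f^+\le\kappa f-\frac{\kappa\eta}2|\bm G|^2-\frac{\kappa\eta}4|\bar{\bm Y}|^2+\frac\rho4|\bm x|^2 .
\end{equation}

Add \eqref{SX}, \eqref{SY}, and \eqref{f}. The terms in $\bm\Delta$ and $\bar{\bm Y}$ cancel. The remaining coefficients of $|\bm x|^2$ and $\beta|\bm y|^2$ are $-\rho/4$ and $-11\rho/32\le-\rho/4$. This proves \eqref{descent}. \hfill$\blacksquare$

\medskip
\noindent\emph{C. Proof of Theorem~\ref{thm-1}}

Take $\kappa=1$. It remains to compare constants.

(i) \emph{Condition \eqref{cond} holds.} From \eqref{gamma},
\begin{equation}\label{four}
\gamma<\frac{c_1}{160},\qquad\gamma C<\frac{c_1}{40},\qquad\gamma<\frac{c_2}{40000L_f^2},\qquad\gamma C<c_2L_f^2 .
\end{equation}
The first bound gives $\gamma<1/50$. Multiplying the first two gives $\gamma\sqrt C<c_1/80$, and multiplying the last two gives $\gamma\sqrt C<c_2/200$. The conditions on $\eta$ and $\kappa$ follow from the first, second, and last bounds in \eqref{eta}.

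(ii) \emph{The rates satisfy $0<\theta_2\le\eta/2$ and $0<\theta_3\le\theta$.} By \eqref{eta},
\[
\frac14\ge\frac{\theta_2}\eta=\frac14-\frac{s\eta}{40\gamma}-\big(4(1+c_1^{-1})+5(1+c_2^{-1})\big)\eta>\frac14-\frac1{40}-\frac9{40}=0 .
\]
Next, $\theta_3\le0.07\rho\le\rho/4$. For $j\in\{1,2\}$, if $c_j\ge0.07$, then $\theta_3\le0.07\le c_j$. Otherwise $\theta_3\le0.77\cdot1.14\,c_j\le c_j$.

(iii) \emph{The initial value is at most $U(0)$.} The first bound in \eqref{eta} gives $\beta<s^2/(400L_f^2)<\phi$. Then \eqref{four} gives $w_1<1/4$ and $\beta w_2<1/40$. Since $\bm A(0)=\bm C(0)=\bm 0$,
\begin{equation}\label{init}
\Phi(0)\le U(0)-\tfrac34\big(\|\bm X(0)\|^2+\|\bm Y(0)\|^2\big).
\end{equation}

By (i), (ii), and Proposition~\ref{prop-1}, we have $\Phi^+\le\Phi-\theta_1(|\bm P\bm X|^2+|\bm G|^2)$. Summing over the iterations and using $\Phi\ge0$ and \eqref{init} gives \eqref{res-1}. Also $f(k)\le\Phi(k)\le\Phi(0)$, so \eqref{init} gives \eqref{res-2}. \hfill$\blacksquare$

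\medskip
\noindent\emph{D. Proof of Theorem~\ref{thm-2}}

Keep $\kappa=1$. Assumption~\ref{as-3} gives $|\bm G|^2\ge2\nu f$, and part (ii) of Appendix~C gives $0<\theta_4\le\min\{\theta,\nu\eta\}<1$. Hence \eqref{descent} implies $\Phi^+\le(1-\theta_4)\Phi$. The left side of \eqref{res-3} is therefore at most $\Phi(k)\le(1-\theta_4)^k\Phi(0)\le(1-\theta_4)^kU(0)$. \hfill$\blacksquare$

\end{document}
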